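# Discontinuous Losses in Non-Convex Stochastic Optimization: The Power of a Second Look

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many values of random, possibly discontinuous losses are needed to find an $\epsilon$-stationary point of their smooth mean on $\mathbb R^d$. We assume only bounded noise and bounded variation on average, which allows the 0–1 loss. We give an algorithm that uses $O(d\epsilon^{-4})$ evaluations in high dimension, the rate known for Lipschitz losses, and show that it is optimal. The algorithm looks at each sample twice, and this is necessary. Any method that fixes all query points for a random seed in advance needs $\Omega(d^{3/2}\epsilon^{-5})$ evaluations, a bound that two-point methods attain. When the $p$th derivative of the mean is Lipschitz, the two complexities are $\Theta(d\epsilon^{-3-1/p})$ and $\Theta(d^{3/2}\epsilon^{-3-2/p})$. Our gradient estimator also extends the Lipschitz rates for convex and for non-smooth optimization to discontinuous losses in high dimension.

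## 1 Introduction

Suppose that $F(x)=\mathbb E f(x,z)$ is a smooth function on $\mathbb R^d$, and that we seek a point with

$$\|\nabla F(x)\|\le\epsilon. \tag{1}$$

The sample losses $f(\cdot,z)$ are often much rougher than their mean. A classification error, a missed deadline and the success of a simulated policy are all step functions of the parameters. Their derivatives vanish almost everywhere and carry no information about $\nabla F$. A black-box method must therefore compare function values, preferably under a common seed $z$.

Arjevani et al. (2020) describe what a common seed provides for regular losses. In their multi-point model, an algorithm submits several points and receives answers computed with one fresh seed. Under mean-squared smoothness, they show that two gradient queries simulate a Hessian-vector product. They also show that neither more points nor higher derivatives improve the resulting $\epsilon^{-3}$ rate. Two points play the same role for function values of Lipschitz losses (Duchi et al., 2015; Shamir, 2017; Kornowski and Shamir, 2024).

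These simulations need the next derivative of the sample to be square integrable. The derivative of a discontinuous loss is only a measure. We ask whether it can still be simulated at the usual price, and whether the multi-point model still captures the value of a common seed. In high dimension, the first answer is yes and the second is no.

### 1.1 Our Contributions

We call an algorithm *simultaneous* if it chooses all query points for a seed before seeing any of their values. A *sequential* algorithm has no such restriction. In this overview, all parameters other than $d$ and $\epsilon$ equal one.

- **Jumps are free in high dimension.** For objectives with Lipschitz gradient, a sequential algorithm achieves (1) with $O(d\epsilon^{-4})$ evaluations once $d\ge\epsilon^{-4}$. This is optimal. In every dimension, it uses $O(d\epsilon^{-5})$ evaluations.
- **Simultaneous queries are polynomially weaker.** Their complexity in high dimension is $\Theta(d^{3/2}\epsilon^{-5})$, however many points share a seed. The lower bound covers finite differences, simultaneous perturbation and evolution strategies that use one batch per seed.

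| Losses | Access to a seed | Evaluations | Source |
|---|---|---|---|
| Lipschitz | two points | $O(d\epsilon^{-4})$ | Ghadimi and Lan (2013) with Shamir (2017) |
| Bounded variation | two points | $O(d^{3/2}\epsilon^{-5})$ | Theorem 2 |
| Bounded variation | simultaneous | $\Omega(d^{3/2}\epsilon^{-5})$ | Theorem 3 |
| Bounded variation | sequential | $O(d\epsilon^{-4}+\min\{d\epsilon^{-5},\sqrt d\,\epsilon^{-6}\})$ | Theorem 1 |
| Bounded variation | sequential | $\Omega(d\epsilon^{-4})$ | Theorem 3 |

*Table 1: Objectives with Lipschitz gradient. The lower bounds hold for $d\gtrsim\epsilon^{-2}\log(d/\epsilon)$.*

**A median-based gradient estimator.** Consider the expected median of three nearby values of a sample loss. It is a smooth function whose mean is uniformly close to $F$. Its gradient has an estimator that vanishes whenever the first two values agree. We therefore evaluate two points, and then take a number of further evaluations proportional to their disagreement. Only this number is adaptive. The locations are drawn in advance, and the expected cost is five evaluations.

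**A chain with locks.** The usual hard functions for stationarity hide a chain of $T$ directions in a ball of radius $\sqrt T$. Function values leak a direction gradually, and a long probe can exploit a weak estimate of it. We prevent this by locking each direction behind an independent key, which must be learned in a ball of constant radius. The costs of the keys then add up, without logarithmic loss.

### 1.2 Further related work

The variance of finite differences with common random numbers, including its growth in the presence of jumps, is classical (Glasserman and Yao, 1992; L'Ecuyer and Perron, 1994). Theorem 2 is a dimension-explicit form of that analysis. Smoothed perturbation analysis (Gong and Ho, 1987) reduces the variance by using knowledge of the discontinuities, which we do not assume.

Xia and Yuan (2026) and Zhang et al. (2026) prove function-value lower bounds that are joint in dimension and accuracy. Our sequential lower bound is of the same kind. Our main contributions are the matching upper bound for discontinuous losses and the separation from simultaneous queries.

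Several ingredients have precedents. Smoothing followed by rounding appears in surface-area testing (Kothari et al., 2014; Neeman, 2014). Chen et al. (2020) estimate the normal of a decision boundary from nearby labels. Jin et al. (2018) use Gaussian smoothing to suppress a small uniform error. Kornilov et al. (2024) take medians of gradient estimates to handle symmetric heavy-tailed noise. Our lower bound uses the chain of Carmon et al. (2020) and smooth masks like those of Arjevani et al. (2023). Its information bound combines arguments of Barnes et al. (2020) and Aras et al. (2019).

### 1.3 Paper organization

Section 2 defines the model. Section 3 gives upper and lower bounds for stationary points, and Section 4 treats convex and non-smooth objectives. Section 5 lists open questions. Proofs are in Appendices A–E.

**Notation.** Norms are Euclidean for vectors and operator norms for tensors. We write $F_s(x)=\mathbb E F(x+su)$ with $u\sim N(0,I)$, and $\operatorname{med}$ for the median of three numbers. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the smoothness order $p$.

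## 2 Setup

**Function classes.** For $p\ge1$, the class $\mathcal F_p(\Delta,L)$ contains the functions $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$ and $L$-Lipschitz $p$th derivative. The natural length scale at accuracy $\epsilon$ is

$$r=(\epsilon/L)^{1/p}.$$

**Oracles.** An oracle for $F$ is a measurable function $f$ and a law of $z$ such that $\mathbb E f(x,z)=F(x)$. It belongs to $\mathcal O(B,\kappa)$ if $F$ is $\kappa$-Lipschitz and, for all $x$ and $w>0$,

$$|f(x,z)-F(x)|\le B,\qquad \mathbb E\,|f(x+wv,z)-f(x+wv',z)|\le\kappa w. \tag{2}$$

Here $v,v'\sim N(0,I)$ and $z$ are independent.

The second condition holds if the expected total variation of $f(\cdot,z)$ is at most $\kappa/2$ per unit volume (Appendix A). For a concrete example, let $f\in[0,1]$ depend on $x$ only through $k$ tests $\mathbf 1\{h_j(x,a)>b_j\}$, where $z=(a,b)$. Suppose that each $h_j(\cdot,a)$ is $G$-Lipschitz and each $b_j$ has density at most $\varrho$ given $a$. Then $B=1$ and $\kappa=\sqrt2\,k\varrho G$ are valid in every dimension.

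**Optimization protocol.** Seeds $z_1,z_2,\dots$ are independent and are not observed. They are numbered in order of first use. An *evaluation* names a point $x$ and an index $s$, and returns $f(x,z_s)$.

A sequential algorithm may choose each evaluation from all earlier answers, and may return to old seeds. A simultaneous algorithm works in rounds. In each round, it chooses a batch of any size from the earlier answers, and the batch is evaluated on one fresh seed. Algorithms may be randomized, and we count all evaluations.

## 3 Complexity of finding first-order stationary points

### 3.1 Upper bounds

The two-point estimator of $\nabla F_s$ multiplies a difference of values by a random vector of length about $\sqrt d/s$. For a step function, the difference can have size $B$ with probability $\kappa s/B$. The second moment is then $dB\kappa/s$. Most seeds contribute nothing, and the informative ones are examined in only one direction. Algorithm 1 spends its evaluations on the informative seeds.

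---

**Algorithm 1: Median gradient estimator.** Input: a point $x$, a width $s>0$ and a bias tolerance $\beta\in(0,\kappa]$.

1. Set $\theta=\max\{\beta/\kappa,\,d^{-1/2}\}$, $t=s/\sqrt{1+\theta^2}$ and $w=\theta t$.
2. Take a fresh seed $z$ and independent $u,v_0,v_1,\ldots\sim N(0,I)$. Put $y=x+tu$ and write $f_j=f(y+wv_j,z)$.
3. *First look.* Evaluate $f_0,f_1,f_2$. Set $D=|f_1-f_2|$ and $M=\lceil D/(\kappa w)\rceil$.
4. *Second look.* Evaluate $f_3,\dots,f_{M+2}$. Set $g_{\rm loc}=0$ if $M=0$, and otherwise
$$g_{\rm loc}=\frac{3}{Mw}\sum_{j=3}^{M+2}\Big(\operatorname{med}(f_1,f_2,f_j)-\frac{f_1+f_2}{2}\Big)v_j.$$
5. Set $g_{\rm res}=\big(f_0-\operatorname{med}(f_1,f_2,f_0)\big)u/t$.
6. Return $g_{\rm loc}$ if $\theta=\beta/\kappa$, and $g_{\rm loc}+g_{\rm res}$ otherwise.

---

**Lemma 1.** *For every oracle in $\mathcal O(B,\kappa)$, Algorithm 1 makes at most five evaluations in expectation. Its output $g$ satisfies*

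$$\|\mathbb E g-\nabla F_s(x)\|\le\beta,\qquad \mathbb E\|g\|^2\le40\Big(d\kappa^2+\frac{B\kappa}{s}\min\Big\{\sqrt d,\frac\kappa\beta\Big\}\Big).$$

The term $d\kappa^2$ is the usual second moment for Lipschitz losses. In the jump term, the factor $d$ has become $\min\{\sqrt d,\kappa/\beta\}$. We take $s\asymp r/\sqrt d$ and $\beta\asymp\epsilon$, so the jump term grows only as $\sqrt d$. Using the estimator in normalized gradient descent with extrapolated momentum gives our main upper bound.

**Theorem 1.** *Let $F\in\mathcal F_p(\Delta,L)$ have an oracle in $\mathcal O(B,\kappa)$, and suppose $\epsilon\le\kappa$ and $\epsilon r\le\Delta$. A sequential algorithm achieves (1) with probability at least $2/3$ using*

$$O\left(\frac{\Delta}{\epsilon^3r}\Big(d\kappa^2+\frac{B\kappa}{r}\min\Big\{d,\frac{\kappa\sqrt d}{\epsilon}\Big\}\Big)\right)$$

*evaluations. For $d\ge(B/(\epsilon r))^2$, this is $O\big(d\Delta\kappa^2L^{1/p}\epsilon^{-3-1/p}\big)$, which does not depend on $B$.*

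The same outer loop with a two-point estimator gives the following baseline.

**Theorem 2.** *Under the assumptions of Theorem 1, and if $\kappa r\le B$, a simultaneous algorithm with two points per seed achieves (1) with probability at least $2/3$ using*

$$O\big(d^{3/2}\Delta B\kappa L^{2/p}\epsilon^{-3-2/p}\big)$$

*evaluations.*

### 3.2 Lower bounds

One family of instances shows that both rates are optimal in their respective models.

**Theorem 3.** *Suppose that*

$$\kappa r\le B,\qquad C\le\frac{\Delta}{\epsilon r}\le\frac{\kappa^2}{\epsilon^2},\qquad d\ge C\,\frac{\Delta}{\epsilon r}\log\frac{dB}{\epsilon r}.$$

*Consider a randomized algorithm that makes at most $N$ evaluations. Suppose it achieves (1) with probability at least $2/3$ for every $F\in\mathcal F_p(\Delta,L)$ and every oracle for $F$ in $\mathcal O(B,\kappa)$. Then*

$$N\ge c\,d\,\Delta\kappa^2L^{1/p}\epsilon^{-3-1/p}.$$

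*If the algorithm is simultaneous, then*

$$N\ge c\,d^{3/2}\Delta B\kappa L^{2/p}\epsilon^{-3-2/p}.$$

Thus Theorem 2 is tight throughout this range, and Theorem 1 is tight when also $d\ge(B/(\epsilon r))^2$. In that case, the two complexities differ by a factor of order $\sqrt d\,B/(\kappa r)$.

The hard instance has about $\Delta/(\epsilon r)$ keys, and finding each one requires $\Omega(d)$ bits of information. A seed holds a noisy copy of the key, and an evaluation reports a randomly rounded linear measurement of that copy. One bit about the copy gives $O(\epsilon^2/\kappa^2)$ bits about the key. A sequential evaluation can extract a constant number of bits about the copy. A point chosen in advance rarely lies near a rounding threshold, and extracts only $O(\kappa r/(B\sqrt d))$ bits.

## 4 Complexity for convex and non-smooth objectives

Lemma 1 does not require $F$ to be smooth, so it applies to other tasks. Let $\partial_\delta F(x)$ be the Goldstein subdifferential, the convex hull of the Clarke subgradients within distance $\delta$ of $x$.

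**Theorem 4.** *Let $F$ have an oracle in $\mathcal O(B,\kappa)$.*

*(a) Suppose $F$ is convex with a minimizer of norm at most $R$, and $\epsilon\le\kappa R$. A sequential algorithm achieves $\mathbb E F(\hat x)-\min F\le\epsilon$ with expected number of evaluations*

$$O\left(\frac{\kappa^2R^2}{\epsilon^2}\Big(d+\sqrt d\,\frac{B\kappa R}{\epsilon^2}\Big)\right).$$

*(b) Suppose $F(0)-\inf F\le\Delta$, $\epsilon\le\kappa\le\Delta/\delta$ and $d\ge\log(\kappa/\epsilon)$. A sequential algorithm achieves $\mathbb E\operatorname{dist}(0,\partial_\delta F(\hat x))\le\epsilon$ with expected number of evaluations*

$$O\left(\frac{\Delta\kappa^2}{\delta\epsilon^3}\Big(d+\sqrt d\,\frac{B}{\delta\epsilon}\Big)\right).$$

The terms linear in $d$ are the rates proved for Lipschitz losses by Shamir (2017) and by Kornowski and Shamir (2024), respectively.

## 5 Conclusion

In high dimension, bounded variation can replace Lipschitz continuity of the sample losses, provided the algorithm can look at a seed twice. Two questions remain.

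**Moderate dimension.** We have not determined the sequential complexity for $d<(B/(\epsilon r))^2$. Theorem 1 improves on the two-point bound there, but we do not know whether its jump term is optimal.

**Few evaluations per seed.** Algorithm 1 is cheap on average, but it evaluates rare seeds many times. What is the optimal rate when each seed allows at most $K$ adaptive evaluations?

## A Properties of the oracle class

For a $G$-Lipschitz function $h$, the Gaussian Poincaré inequality gives

$$\mathbb E|h(x+wv)-h(x+wv')|^2\le2G^2w^2. \tag{3}$$

In the example of Section 2, given $a$, test $j$ differs between $x$ and $x'$ with probability at most $\varrho|h_j(x,a)-h_j(x',a)|$. A union bound and (3) give the stated $\kappa$.

**Lemma 2.** *For an oracle in $\mathcal O(B,\kappa)$, the variable $D=|f(x+wv,z)-f(x+wv',z)|$ satisfies $\mathbb ED^2\le4B\kappa w+2\kappa^2w^2$.*

**Proof.** Let $D_F$ be the same difference for $F$. Since $D\le2B+D_F$, we have $D^2\le2BD+(D^2+D_F^2)/2$. Hence $D^2\le4BD+D_F^2$. Apply (2) and (3). ∎

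Write $\mathrm{TV}[h]$ for the total variation measure of the distributional gradient of $h$.

**Lemma 3.** *If $\mathbb E\,\mathrm{TV}[f(\cdot,z)]$ is at most $\kappa/2$ times Lebesgue measure, then the second condition in (2) holds.*

**Proof.** We use the Maurey–Pisier argument. Along the arc $v\sin\alpha+v'\cos\alpha$, $0\le\alpha\le\pi/2$, position and velocity are independent standard Gaussians. Thus every smooth $h$ satisfies

$$\mathbb E|h(x+wv)-h(x+wv')|\le\tfrac\pi2\,w\,\mathbb E\|\nabla h(x+wv)\|.$$

Apply this to $h=f(\cdot,z)*\varphi$ for a mollifier $\varphi$. We have $\|\nabla h\|\le\mathrm{TV}[f(\cdot,z)]*\varphi$, whose mean over $z$ is at most $\kappa/2$ everywhere. As $\varphi$ shrinks, $h\to f(\cdot,z)$ almost everywhere, and Fatou's lemma applies. ∎

## B The median gradient estimator

**Proof of Lemma 1.** Conditionally on $y$, condition (2) gives $\mathbb ED\le\kappa w$. Hence $\mathbb EM\le2$, and the expected cost is at most five.

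*Mean.* For fixed $y$, let $\mu(y)=\mathbb E\operatorname{med}(f_1,f_2,f_3)$. This is a Gaussian convolution on $\mathbb R^{3d}$ of a function with at most linear growth, evaluated at $(y,y,y)$. Differentiating the Gaussian density and using symmetry gives

$$\nabla\mu(y)=\frac1w\,\mathbb E[\operatorname{med}(f_1,f_2,f_3)(v_1+v_2+v_3)]=\frac3w\,\mathbb E[\operatorname{med}(f_1,f_2,f_3)\,v_3].$$

Condition on $(y,z,v_1,v_2)$, which determines $M$, and put

$$\phi(v)=\operatorname{med}\big(f_1,f_2,f(y+wv,z)\big)-\tfrac12(f_1+f_2).$$

Then $|\phi|\le D/2$, and $g_{\rm loc}$ has conditional mean $(3/w)\mathbb E[\phi(v)v]$. This also holds when $M=0$, since then $\phi=0$. The centering constant contributes nothing, so $\mathbb E[g_{\rm loc}\mid y]=\nabla\mu(y)$.

The number $\operatorname{med}(f_1,f_2,f_0)$ is the projection of $f_0$ onto an interval containing $f_1$. Therefore

$$|f_0-\operatorname{med}(f_1,f_2,f_0)|\le|f_0-f_1|. \tag{4}$$

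By (2), the function $\psi=F_w-\mu$ satisfies $|\psi|\le\kappa w$ everywhere. Since $t^2+w^2=s^2$, Gaussian integration by parts yields

$$\nabla F_s(x)-\mathbb Eg_{\rm loc}=\mathbb E\nabla\psi(x+tu)=\frac1t\,\mathbb E[\psi(x+tu)u]=\mathbb Eg_{\rm res}.$$

So $g_{\rm loc}+g_{\rm res}$ is unbiased. Testing against a unit vector shows that every bounded scalar function $h$ satisfies

$$\|\mathbb E[h(u)u]\|\le\sup|h|. \tag{5}$$

Hence $g_{\rm loc}$ alone has bias at most $\kappa w/t=\kappa\theta$. This equals $\beta$ whenever $g_{\rm loc}$ is returned alone.

*Second moment.* Given $(y,z,v_1,v_2)$ with $M\ge1$, the summands of $g_{\rm loc}$ are independent. By (5), its conditional second moment is at most

$$\frac9{w^2}\Big(\frac{D^2}4+\frac{dD^2}{4M}\Big)\le\frac9{4w^2}\big(D^2+d\kappa wD\big).$$

Lemma 2 and (2) give $\mathbb E\|g_{\rm loc}\|^2\le9B\kappa/w+7d\kappa^2$.

The residual is used only when $\theta=d^{-1/2}$, that is, when $d/t^2=1/w^2$. Applying (4) and Lemma 2 conditionally on $u$ then gives $\mathbb E\|g_{\rm res}\|^2\le4B\kappa/w+2\kappa^2$. In both cases,

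$$\mathbb E\|g\|^2\le26B\kappa/w+18d\kappa^2.$$

Finally, $1/w\le\sqrt2/(\theta s)$ and $1/\theta=\min\{\sqrt d,\kappa/\beta\}$. ∎

## C Upper bounds for stationary points

The next lemma uses extrapolated momentum (Cutkosky and Mehta, 2020; He, 2024). We include a proof because our estimates are biased.

**Lemma 4.** *Let $F\in\mathcal F_p(\Delta,L)$ be $\kappa$-Lipschitz, with $\epsilon\le\kappa\le\Sigma$ and $\epsilon r\le\Delta$. Suppose that at any $x$ we can draw a fresh estimate $\hat g(x)$ with*

$$\|\mathbb E\hat g(x)-\nabla F(x)\|\le c_0\epsilon,\qquad\mathbb E\|\hat g(x)\|^2\le\Sigma^2,$$

*where $c_0=c_0(p)$ is small enough. Then $O(\Delta\Sigma^2/(\epsilon^3r))$ estimates suffice to find $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon/10$.*

**Proof.** The constants $C$ in this proof do not depend on $c_0$. Put $\rho=c_0r$, and let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange basis for the nodes $0,\dots,p-1$. For $\|e\|\le\rho$ and $b\in[0,1]$, the interpolation remainder bound gives

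$$\Big\|\nabla F(x-be)-\sum_j\ell_j(-b)\nabla F(x+je)\Big\|\le\frac{L\rho^p}{p!}\prod_{j=0}^{p-1}(j+b)\le bc_0\epsilon. \tag{6}$$

Also $|\ell_j(-b)-\mathbf 1\{j=0\}|\le Cb$. Together with $\|\nabla F\|\le\kappa$, this implies

$$\|\nabla F(x-be)-\nabla F(x)\|\le C\kappa b. \tag{7}$$

Fix $b=c_0^2\epsilon^2/\Sigma^2$ and put $\alpha_j=\mathbf 1\{j=0\}-(1-b)\ell_j(-b)$, so that $|\alpha_j|\le Cb$. Let $x_0=0$, and let $g_0$ average $\lceil1/b\rceil$ estimates at $x_0$. With the convention $0/0=0$, iterate

$$e_k=-\rho\frac{g_{k-1}}{\|g_{k-1}\|},\qquad x_k=x_{k-1}+be_k,\qquad g_k=(1-b)g_{k-1}+\sum_j\alpha_j\hat g(x_k+je_k).$$

Let $E_k=g_k-\nabla F(x_k)$. By (6), the difference $E_k-(1-b)E_{k-1}$ is the sum of a term of norm at most $Cbc_0\epsilon$ and a martingale difference with second moment at most $Cb^2\Sigma^2$. Since $\mathbb E\|E_0\|\le2c_0\epsilon$, unrolling gives

$$\mathbb E\|E_k\|\le Cc_0\epsilon+C\Sigma\sqrt b\le Cc_0\epsilon.$$

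By (7),

$$F(x_k)-F(x_{k-1})\le b\rho\big(-\|\nabla F(x_{k-1})\|+2\|E_{k-1}\|+C\kappa b\big),$$

and $\kappa b\le c_0\epsilon$. Sum over $K=\lceil20\Delta/(b\rho\epsilon)\rceil$ steps. A uniformly chosen point among $x_0,\dots,x_{K-1}$ has expected gradient norm at most $\epsilon/20+Cc_0\epsilon\le\epsilon/10$. ∎

**Proof of Theorem 1.** Let $\zeta$ be a random vector with $\mathbb E\|\zeta\|^p\le Cd^{p/2}$. For $j=1,\dots,p$, let $g^{(j)}$ estimate $\mathbb E\nabla F(x+js\zeta)$ with bias at most $\beta$. Set

$$\hat g(x)=\sum_{j=1}^p(-1)^{j-1}\binom pj g^{(j)}. \tag{8}$$

The $p$th finite difference of $\nabla F$ with increment $s\zeta$ has norm at most $Ls^p\|\zeta\|^p$. So the bias of $\hat g(x)$ for $\nabla F(x)$ is at most $2^p\beta+CL(s\sqrt d)^p$. This is at most $c_0\epsilon$ for $\beta=c\epsilon$ and $s=cr/\sqrt d$ with $c$ small.

Take $\zeta\sim N(0,I)$ and obtain $g^{(j)}$ from Algorithm 1 with width $js$. By Lemma 1, Lemma 4 applies with

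$$\Sigma^2=C\Big(d\kappa^2+\frac{B\kappa}r\min\Big\{d,\frac{\kappa\sqrt d}\epsilon\Big\}\Big).$$

Each estimate costs at most $5p$ evaluations in expectation. Stop the algorithm if it exceeds ten times the resulting bound on its expected cost. Two applications of Markov's inequality give success probability at least $4/5$. ∎

**Proof of Theorem 2.** In (8), use the two-point estimator whose form at width $s$ is

$$g=\frac{d}{s\,\mathbb E\|v\|}\big(f(x+sv,z)-f(x+sv',z)\big)\frac v{\|v\|}.$$

Condition on $\|v\|$ and apply the divergence theorem. This gives $\mathbb Eg=\mathbb E\nabla F(x+s\zeta)$, where $\zeta$ is uniform in a ball whose radius has the size-biased law of $\|v\|$. In particular,

$$\mathbb E\|\zeta\|^p\le\frac{\mathbb E\|v\|^{p+1}}{\mathbb E\|v\|}\le Cd^{p/2}.$$

Since $(\mathbb E\|v\|)^2\ge d/2$, Lemma 2 gives $\mathbb E\|g\|^2\le8dB\kappa/s+4d\kappa^2$. With $s=cr/\sqrt d$ and $\kappa r\le B$, Lemma 4 applies with $\Sigma^2=Cd^{3/2}B\kappa/r$. Markov's inequality completes the proof. ∎

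## D Upper bounds for convex and non-smooth objectives

**Proof of Theorem 4.** In both parts, $\Sigma^2$ is the second-moment bound of Lemma 1. We use $|F_s-F|\le\kappa s\sqrt d$.

(a) Take $s=\epsilon/(4\kappa\sqrt d)$ and $\beta=\epsilon/(8R)$. Then $F_s$ is convex and $F\le F_s\le F+\epsilon/4$. Run $K$ steps of projected stochastic gradient descent on the ball of radius $R$, starting at $0$ with step size $R/(\Sigma\sqrt K)$. The standard regret bound shows that the average iterate satisfies

$$\mathbb EF_s(\hat x)-F_s(x^*)\le R\Sigma/\sqrt K+2R\beta.$$

Choose $K=\lceil4R^2\Sigma^2/\epsilon^2\rceil$.

(b) We use the conversion of Cutkosky et al. (2023). Take $s=\delta/(10\sqrt d)$ and $\beta=\epsilon/10$. Run $K=\lceil20\Delta/(\delta\epsilon)\rceil$ blocks of $n=\lceil100\Sigma^2/\epsilon^2\rceil$ steps, starting from $x_0=0$.

Within a block, choose increments $e_k=x_k-x_{k-1}$ by online gradient descent on the ball of radius $\rho=\delta/(2n)$. Start it at $0$ with step size $\rho/(\Sigma\sqrt n)$. Its loss vector $g_k$ is the output of Algorithm 1 at a uniform point $y_k$ of the segment $[x_{k-1},x_k]$. The expected change of $F_s$ over a block is

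$$\mathbb E\sum_k\langle\nabla F_s(y_k),e_k\rangle\le-\rho\,\mathbb E\Big\|\sum_kg_k\Big\|+\rho\Sigma\sqrt n+\rho n\beta\le-\rho\,\mathbb E\Big\|\sum_k\nabla F_s(y_k)\Big\|+2\rho\Sigma\sqrt n+2\rho n\beta.$$

Since $F_s(0)-\inf F_s\le2\Delta$, a uniformly chosen block has $\mathbb E\|\frac1n\sum_k\nabla F_s(y_k)\|\le3\epsilon/5$. Let $\hat x$ be its starting point.

Each $y_k$ in that block is within $\delta/2$ of $\hat x$, and $\Pr(\|su\|>\delta/2)\le e^{-8d}$. Hence each $\nabla F_s(y_k)$ is within $2\kappa e^{-8d}\le\epsilon/5$ of the convex set $\partial_\delta F(\hat x)$. The same holds for their average. The expected cost is at most $5Kn$. ∎

## E Lower bounds

We first construct an unscaled instance. We then bound the cost of one key, add up the costs along the chain, and rescale.

### E.1 The construction

Fix smooth functions with the following properties.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
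- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[4,\infty)$.
- $\Phi$ is nonnegative and nondecreasing. Its derivative has compact support and equals $5$ on $[-1,4]$.
- $q$ is convex, equals $s^2/2$ on $[0,1]$ and is affine on $[2,\infty)$.

Put $Q_\varrho(x)=\varrho^2q(\|x\|/\varrho)$. This equals $\|x\|^2/2$ when $\|x\|\le\varrho$, and has gradient norm at least $\varrho$ when $\|x\|\ge\varrho$.

Let $m=\lfloor d/2\rfloor$, and write points as $(x,v)\in\mathbb R^{d-m}\times\mathbb R^m$. Let $1\le T\le d/4$. Draw a uniformly random orthonormal frame $u_1,\dots,u_T\in\mathbb R^{d-m}$. Independently, draw independent uniform unit *keys* $k_1,\dots,k_T\in\mathbb R^m$. With $y_i=\langle u_i,x\rangle$ and $y_0=4$, define

$$H(x)=-\sum_{i=1}^T\Psi(y_{i-1})\Phi(y_i),\qquad S_i=\sum_{l=i}^T\big(1-\chi(2y_l)\big),$$

$$\Gamma_i(x)=\Psi(2y_{i-1})\chi(2S_i),\qquad\Pi_i(x)=\Psi(y_{i-1})\Phi(y_i)\chi(4S_i).$$

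For numerical constants $A\ge1$ and $\eta\le1$ chosen below, put

$$\Xi(x)=\chi\big(\|x\|/(A\sqrt T)\big),\qquad\Lambda(v)=\chi(\|v\|/A).$$

Let $\lambda\ge\sqrt T$ and $h\ge6A\lambda$. A seed consists of independent $g_i\sim N(0,I_m)$ and $b_i\sim\mathrm{Unif}[0,1)$ for $i\le T$. Set

$$a_i=k_i+\frac{\lambda}{\sqrt m}\,g_i\mathbf 1\{\|g_i\|\le2\sqrt m\},\qquad J_i(v)=h\big\lfloor\langle a_i,v\rangle/h+b_i\big\rfloor.$$

The sample loss is

$$f=Q_{A\sqrt T}(x)+\eta Q_A(v)+\Xi(x)\Big[H(x)+\sum_{i=1}^T\Pi_i(x)\big(1-\Lambda(v)\Psi(\langle k_i,v\rangle)\big)-5\eta\sum_{i=1}^T\Gamma_i(x)\Lambda(v)J_i(v)\Big]. \tag{9}$$

Since $\mathbb EJ_i(v)=\langle k_i,v\rangle$, the mean $F$ is given by (9) with $J_i(v)$ replaced by $\langle k_i,v\rangle$.

The term $\Pi_i$ is the lock. It cancels link $i$ of the chain until $v$ is aligned with $k_i$. The last sum pulls $v$ toward that key.

**Lemma 5.** *For suitable numerical constants $A$ and $\eta$, the following hold.*

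1. *$F(0)-\inf F\le CT$, $\|\nabla F\|\le C\sqrt T$ and $\|\nabla^{p+1}F\|\le C$.*
2. *If $y_T<4$ or $\|x\|\ge A\sqrt T$, then $\|\nabla F(x,v)\|\ge\eta$.*
3. *The oracle belongs to $\mathcal O(h,C\lambda)$.*

**Proof.** The functions $\Gamma_i$ and $\Pi_i$, with all their derivatives, vanish outside

$$O_i=\{x:\ y_{i-1}>1,\ |y_l|<1\text{ for all }i\le l\le T\}.$$

These sets are disjoint, so at most one index contributes to the last two sums at any point.

A nonnegative function $\varphi$ on $\mathbb R$ satisfies $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Hence $\|\nabla S_i\|^2\le CS_i$, which is bounded wherever $\Gamma_i$ or $\Pi_i$ is nonzero. The higher derivatives of $S_i$ are diagonal tensors with bounded entries. Thus $\Gamma_i$ and $\Pi_i$ have derivatives of each order bounded independently of $T$ and $d$.

Let $E$ be the mean of the bracket in (9). We have $|H|\le CT$ and $\|\nabla H\|\le C\sqrt T$. Consequently, some $C_0\ge1$ that does not depend on $A$ or $\eta$ satisfies

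$$\|\nabla\Gamma_i\|\le C_0,\qquad\|\nabla_x(\Xi E)\|\le C_0(\sqrt T+\eta A),\qquad\|\nabla_v(\Xi E)\|\le C_0.$$

Choose $\eta=1/(60C_0)$ and $A=2C_0/\eta$.

*Part 1.* Each term of $H$ involves two adjacent coordinates, so $\|\nabla^jH\|\le C$ for $2\le j\le p+1$. Therefore $|E|\le CT$, $\|\nabla E\|\le C\sqrt T$, and $\|\nabla^jE\|\le C$ for these $j$. Also $\|\nabla^j\Xi\|\le CT^{-j/2}$ and $\|\nabla^jQ_\varrho\|\le C\varrho^{2-j}$ for $1\le j\le p+1$. The claims follow from the Leibniz rule and $Q_\varrho\ge0$.

*Part 2.* If $\|x\|\ge A\sqrt T$, then $\|\nabla_xF\|\ge A\sqrt T-C_0(\sqrt T+\eta A)\ge1$. If $\|v\|\ge A$, then $\|\nabla_vF\|\ge\eta A-C_0\ge1$.

In the remaining case, $\Xi=\Lambda=1$ near the point and $y_T<4$. Let $G(x)=\|x\|^2/2+H(x)$. At the first index $j$ with $y_j<4$, the signs of $\Psi'$ and $\Phi$ give

$$\langle u_j,\nabla G(x)\rangle\le y_j-\Phi'(y_j)\le-1.$$

If $x$ lies in no $O_i$, then $\nabla_xF=\nabla G$ and we are done. Suppose that $x\in O_i$ and $\|\nabla_vF\|<\eta$. Here

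$$\nabla_vF=\eta v-\big(5\eta\Gamma_i+\Pi_i\Psi'(\langle k_i,v\rangle)\big)k_i.$$

- If $\Gamma_i(x)<1$, then $y_{i-1}<2$ or $S_i>1/2$. So $\Pi_i$ vanishes near $x$.
- If $\Gamma_i(x)=1$, then $\Pi_i\Psi'\ge0$ forces $\langle k_i,v\rangle>4$. So $1-\Psi(\langle k_i,\cdot\rangle)$ vanishes near $v$.

In both cases, the lock term vanishes near $(x,v)$, and hence $\|v\|\le6$. It follows that

$$\|\nabla_xF\|=\big\|\nabla G-5\eta\langle k_i,v\rangle\nabla\Gamma_i\big\|\ge1-30\eta C_0=\tfrac12.$$

*Part 3.* We have $\|a_i\|\le3\lambda$. For $\|v\|\le2A$, this gives $|\langle a_i,v\rangle|\le h$ and $J_i\in\{-h,0,h\}$. Hence $|f-F|\le5\eta(h+2A)\le h$. Averaging over $b_i$ also gives $\mathbb E_{b_i}|J_i|=|\langle a_i,v\rangle|\le6A\lambda$.

The function $J_i$ jumps by $h$ across parallel hyperplanes with spacing $h/\|a_i\|$ and a uniform offset. So $\mathbb E_{b_i}\mathrm{TV}[J_i]$ has constant density $\|a_i\|$. For the smooth weight $\omega_i=\Xi\Gamma_i\Lambda$, the product rule gives

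$$\mathrm{TV}[\omega_iJ_i]\le|\omega_i|\,\mathrm{TV}[J_i]+|J_i|\,\|\nabla\omega_i\|\,dx\,dv.$$

Sum over the disjoint sets $O_i$ and add the smooth terms of (9). The density of $\mathbb E\,\mathrm{TV}[f]$ is at most $C(\lambda+\sqrt T)\le C\lambda$. Now apply Lemma 3 and Part 1. ∎

### E.2 Learning one key

Consider the following game. A key $k$ is uniform on the unit sphere of $\mathbb R^m$. Seed $s$ holds $\tilde a_s=k+\lambda g_s/\sqrt m$ and $b_s$, with independent $g_s\sim N(0,I_m)$ and $b_s\sim\mathrm{Unif}[0,1)$. A query $(s,v)$ with $\|v\|\le2A$ returns $\lfloor\langle\tilde a_s,v\rangle/h+b_s\rfloor$, clipped to $\{-1,0,1\}$. The player wins if some query has $\langle k,v\rangle>2$.

**Lemma 6.** *Suppose $m\ge C\log(2n)$. A player making $n$ queries wins with probability at most $1/20$ if $n\le cm\lambda^2$. For a simultaneous player, the same holds if $n\le cm^{3/2}\lambda h$.*

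**Proof.** We may assume the player is deterministic. Let $Y=(Y_1,\dots,Y_n)$ be the answers and let $b=(b_s)$. Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy.

*Step 1: information about the key.* We claim that

$$\mathsf I(k;Y)\le\frac2{\lambda^2}\,\mathsf H(Y\mid k,b). \tag{10}$$

Fix $b$. Each answer constrains only the queried seed. So the event $\{Y=y\}$ has the form $\bigcap_s\{\tilde a_s\in E_{s,y}\}$, with sets $E_{s,y}$ that do not depend on $k$. Its probability is a product $P_k(y)=\prod_sP_{k,s}(y)$. As a function of $k\in\mathbb R^m$, this is either identically zero or smooth and positive. Differentiating the Gaussian densities gives

$$\nabla_k\log P_k(y)=\frac{\sqrt m}\lambda\sum_sM_s(y),\qquad M_s(y)=\mathbb E_k[g_s\mid\tilde a_s\in E_{s,y}].$$

By the product structure, $M_s(Y)$ is the final value of the mean-zero martingale $\mathbb E_k[g_s\mid Y_1,\dots,Y_\ell]$. That martingale moves only when seed $s$ is queried. Two of them never move at the same step, so $\mathbb E_k\langle M_s(Y),M_{s'}(Y)\rangle=0$ for $s\ne s'$.

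Jensen's inequality gives

$$e^{\|M_s(y)\|^2}\le\mathbb E_k\big[e^{\langle M_s(y),g_s\rangle}\mid\tilde a_s\in E_{s,y}\big]\le\frac{e^{\|M_s(y)\|^2/2}}{P_{k,s}(y)}.$$

Thus $\|M_s(y)\|^2\le2\log(1/P_{k,s}(y))$. Summing over $s$, we obtain

$$\mathbb E_k\|\nabla_k\log P_k(Y)\|^2\le\frac{2m}{\lambda^2}\,\mathbb E_k\log\frac1{P_k(Y)}.$$

The logarithmic Sobolev inequality for the uniform measure on the unit sphere of $\mathbb R^m$ (Mueller and Weissler, 1982) states that every smooth $P>0$ satisfies

$$\mathbb E\Big[P\log\frac P{\mathbb EP}\Big]\le\frac1{2(m-1)}\,\mathbb E\frac{\|\nabla P\|^2}P.$$

Apply it to $k\mapsto P_k(y)$, sum over $y$ and average over $b$. The left side becomes $\mathsf I(k;Y\mid b)$. This is at least $\mathsf I(k;Y)$, because $b$ is independent of $k$. Since $m/(m-1)\le2$, we obtain (10).

*Step 2: entropy of the answers.* Every player has $\mathsf H(Y\mid k,b)\le n\log3$.

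For a simultaneous player, let $\mathcal T_\ell$ be the transcript preceding the batch that contains query $\ell$, and let $s_\ell$ be the seed of that batch. The chain rule, with some conditioning dropped, gives

$$\mathsf H(Y\mid k,b)\le\sum_\ell\mathsf H(Y_\ell\mid\mathcal T_\ell,k,b_{s_\ell}).$$

Given $\mathcal T_\ell$ and $k$, the query point is fixed and $(g_{s_\ell},b_{s_\ell})$ has its prior law. So $Y_\ell$ is a function of $\lfloor\nu+\varsigma Z+b_{s_\ell}\rfloor$, where $\nu$ is fixed, $Z\sim N(0,1)$ and $\varsigma\le2A\lambda/(h\sqrt m)$. The entropy of this integer given $b_{s_\ell}$ is

$$\int_{\mathbb R}\pi(t)\log\frac1{\pi(t)}\,dt,\qquad\pi(t)=\Pr(t\le\varsigma Z<t+1).$$

It is zero if $\varsigma=0$. Otherwise, let $\tau$ be the distance from $t$ to $\{-1,0\}$. Outside $[-1,0]$ we have $\pi\le e^{-\tau^2/(2\varsigma^2)}$, and inside we have $1-\pi\le2e^{-\tau^2/(2\varsigma^2)}$. Since $\pi\log(1/\pi)\le\min\{\sqrt\pi,1-\pi\}$, the integral is at most $C\varsigma$. Hence

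$$\mathsf H(Y\mid k,b)\le\frac{Cn\lambda}{h\sqrt m}.$$

*Step 3: winning probability.* In either case, (10) gives $\mathsf I(k;Y)\le m/(200A^2)$ when $c$ is small enough. If $k$ were independent of $Y$, the spherical cap bound would limit the winning probability to $ne^{-m/(2A^2)}$. Data processing for relative entropy therefore yields

$$\Pr(\text{win})\le\frac{\mathsf I(k;Y)+\log2}{m/(2A^2)-\log n}\le\frac1{20}.\qquad∎$$

### E.3 Following the chain

**Lemma 7.** *Let $n$ satisfy the bound of Lemma 6 for the relevant type of algorithm, and suppose $d\ge CT\log(2nT)$. If an algorithm makes at most $nT/2-1$ evaluations of (9), then its output has $\|\nabla F\|\ge\eta$ with probability at least $4/5$.*

**Proof.** Treat the output as one more query with a fresh seed, and follow it with dummy queries. We run the algorithm against an ideal oracle in stages $1,\dots,T$, processing batches one evaluation at a time.

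A query *opens lock $i$* if $\|v\|<2A$ and $\langle k_i,v\rangle>2$. Stage $i$ ends after a query that opens lock $i$, or after $n$ queries, whichever comes first. During stage $i$, the ideal oracle evaluates (9) with three changes.

- It deletes the terms with index greater than $i$ from $H$ and from both sums.
- It deletes the summands with index at least $i$ from every $S_j$.
- It replaces each $J_j$ by $h$ times the corresponding answer in the game of Section E.2.

Then $S_i=0$, and the terms with index $i$ in the bracket add up to

$$-\Lambda(v)\big[\Psi(y_{i-1})\Phi(y_i)\Psi(\langle k_i,v\rangle)+5\eta\Psi(2y_{i-1})J_i(v)\big]. \tag{11}$$

Unless the query opens lock $i$, the first product vanishes. The answer then does not depend on $u_i,\dots,u_T$, and it depends on $k_i$ only through $\Lambda(v)J_i(v)$.

*Most stages are long.* Fix $i$, and condition on all randomness except $k_i$ and the $i$th components of the seeds. This determines the history before stage $i$. Continue for $n$ queries, omitting the first product in (11). This defines a player of the same type in the game of Section E.2, where queries with $\|v\|\ge2A$ are replaced by $v=0$.

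The player agrees with the ideal run up to the first query that opens lock $i$. By Lemma 6, stage $i$ ends with an opening with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the stages contain $n$ queries. The output is then queried during one of the $T$ stages.

*The two oracles agree.* A query in stage $i$ is a function of $u_1,\dots,u_{i-1}$ and of variables independent of the frame. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Thus

$$\Pr\big(|y_j|>\tfrac12\text{ and }\|x\|<2A\sqrt T\big)\le2e^{-d/(128A^2T)}.$$

Each Gaussian vector in a seed has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. There are at most $nT^2$ events of each kind. By the assumption on $d$, none occurs with probability at least $9/10$.

In that case, every query in stage $i$ has either $\|x\|\ge2A\sqrt T$, so that $\Xi=0$, or $|y_j|\le1/2$ for all $j\ge i$. None of the three changes then affects its answer. By induction, the real and ideal runs coincide through stage $T$.

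When both good events hold, the output has $\|x\|\ge2A\sqrt T$ or $|y_T|\le1/2$. Part 2 of Lemma 5 completes the proof. ∎

### E.4 Proof of Theorem 3

Use the sample loss $\alpha f(\cdot/\rho,z)$ with

$$\rho=C_1r,\qquad\alpha=\frac{2\epsilon\rho}\eta,\qquad h=\frac B\alpha,\qquad\lambda=\frac{c_1\kappa}\epsilon,\qquad T=\Big\lfloor\frac{c_2\Delta}{\epsilon r}\Big\rfloor.$$

We choose the constants in order, using Lemma 5.

1. The $p$th derivative of the mean has Lipschitz constant at most $C\alpha/\rho^{p+1}$. This is at most $L$ for large $C_1$.
2. The noise is at most $\alpha h=B$. For small $c_1$, the variation and Lipschitz bounds $C\alpha\lambda/\rho$ are at most $\kappa$. Since $\kappa r\le B$, small $c_1$ also ensures $h\ge6A\lambda$.
3. For small $c_2\le c_1^2$, the initial gap $C\alpha T$ is at most $\Delta$. The two bounds on $\Delta/(\epsilon r)$ give $1\le T\le\lambda^2$.

Every instance therefore lies in the required classes.

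Take $n=\lfloor cm\lambda^2\rfloor$ for sequential algorithms and $n=\lfloor cm^{3/2}\lambda h\rfloor$ for simultaneous ones. In both cases, $\log(2nT)\le C\log(dB/(\epsilon r))$. The assumption on $d$ thus gives the hypothesis of Lemma 7, as well as $n\ge4$.

If $N\le nT/2-1$, the output has gradient norm at least $\alpha\eta/\rho=2\epsilon$ with probability at least $4/5$. This probability includes the random frame and keys, so the same bound holds for some fixed instance. Hence $N\ge nT/4$. Substituting the parameters gives

$$N\ge c\,\frac{\Delta}{\epsilon r}\cdot\frac{d\kappa^2}{\epsilon^2}\qquad\text{and}\qquad N\ge c\,\frac{\Delta}{\epsilon r}\cdot\frac{d^{3/2}B\kappa}{\epsilon^2r},$$

respectively. These are the claimed bounds, since $r=(\epsilon/L)^{1/p}$. ∎
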